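\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avar}{\mathrm{AV@R}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Sharp Worst-Case Limits of Benchmark Claims in Derivative Design under Adverse Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal sells derivatives on her income to agents whose risk aversion $\theta\in[a,1]$ is private. If the agents have mean-variance preferences, as in the model of Horst and Moreno-Bromberg, multiples of one benchmark claim are known to suffice. The same holds if risk aversion is observable and the utilities are dilations of a common concave, cash invariant functional, as in the work of Barrieu and El Karoui. We determine how much can be lost by trading only portfolios of $m$ benchmark claims when utilities are dilated and risk aversion is private. For principals with convex risk measures, the worst-case ratio of the optimal risk reduction to the best one attainable with $m$ claims is exactly $1+\log(1/a)$, for every $m$. For principals with a linear objective it is of order $1+\log^+(\log(1/a)/m)$, uniformly in $a$ and $m$. Both lower bounds use monotone, law invariant utilities, and the first uses Average Value at Risk.
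\end{abstract}

\section{Introduction}

An insurer who wants to pass weather or catastrophe risk on to investors must decide how many different products to create. She may issue one security and let the investors choose the quantity, or she may tailor a payoff to each of them. Standardized products are easier to document and to value, so it matters how much risk reduction is given up by using them.

Two results suggest that nothing is given up. Barrieu and El Karoui \cite{BEK1,BEK2} consider parties whose risk measures are \textsl{dilations} of one convex risk measure, so that they differ only in a risk tolerance coefficient. With observable coefficients, it is optimal for them to share risk proportionally. Horst and Moreno-Bromberg \cite{HM1}, building on Carlier, Ekeland and Touzi \cite{CET}, let a risk minimizing principal trade with mean-variance agents whose risk aversion is hidden. They study catalogues made of type-dependent multiples of a single \textsl{benchmark claim} as a tractable example. This restriction is in fact harmless: risk minimizing contracts separate into a type-dependent coefficient and a type-independent claim. The separation is a main tool in their later work on competing issuers \cite{HM2}.

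Mean-variance utilities form a dilated family, and more general utilities are proposed as an extension in \cite{HM1}. In this paper we ask how much of the separation survives for general dilated utilities with hidden risk aversion $\theta\in[a,1]$. The principal may select any $m$ benchmark claims and sell portfolios of them at arbitrary non-linear prices. We compare her best risk reduction with that of an unrestricted designer.

The answer depends on the feature that distinguishes \cite{HM1} from \cite{CET}, namely the non-linearity of the principal's objective. For convex risk measures the worst-case ratio is exactly $1+\log(1/a)$, whatever the value of $m$. Thus no fixed number of benchmarks has a better guarantee than a single take-it-or-leave-it contract. For linear objectives the worst-case ratio is, up to absolute constants,
\[
1+\log^+\frac{\log(1/a)}{m}.
\]
One benchmark then loses a factor of order $\log\log(1/a)$ in the worst case, and order $\log(1/a)$ benchmarks are necessary and sufficient to guarantee a fixed share of the optimum. For the uniform type distribution treated in \cite{HM1}, the worst-case ratio is $\log(1/a)/(1-a)$ under Average Value at Risk and at most $2$ under a linear objective.

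The screening literature that goes back to Mussa and Rosen \cite{MR} and Rochet and Chon\'e \cite{RC} contains several related results. For one indivisible good with values in $[1,h]$, it is classical that the seller can secure the fraction $1/(1+\log h)$ of the surplus and that equal revenue distributions are extremal; see Hartline and Roughgarden \cite{HR}. Our upper bound for convex risk measures adapts that argument. Bergemann, Heumann and Morris \cite{BHM} obtain sharp profit guarantees for one-dimensional allocations with constant elasticity. These bounds compare a mechanism with the full information surplus, whereas both of our designers face the same incentive constraints. Yang \cite{Yang} gives conditions under which additional, socially wasteful screening instruments are of no use. Tranching is optimal for parties with different probability distortions (Ludkovski and Young \cite{LY}) and for investors who differ in risk aversion and budgets (Gershkov, Moldovanu, Strack and Zhang \cite{GMSZ}). In our model one security is optimal under full information, so any need for more comes from incentives alone. We are not aware of earlier lower bounds on the loss from benchmark claims in this setting.

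Our arguments rest on one observation. To a risk tolerant agent, a contract designed for a more risk averse agent looks like a scaled-down claim. His information rent therefore depends on how quickly a claim loses its surplus when it is scaled down, and this speed varies from claim to claim. We bound the principal's profit by an expression that records this decay, and we show that the bound can be attained up to a constant factor on well-separated types. A dyadic decomposition of the type space then gives the upper bound for linear objectives. The lower bounds come from utilities under which only a few, linearly independent claims decay quickly.

Section \ref{setup} describes the model and states the two theorems. The upper bounds are proved in Section \ref{upper} and the matching examples are constructed in Section \ref{examples}. An appendix contains the facts on risk measures that the examples use.

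\section{The Microeconomic Setup}\label{setup}

We keep the framework of \cite{HM1} and enlarge the class of preferences. The principal has an income $W\in L^2=L^2(\Omega,\mathcal F,\Prob)$ on a standard non-atomic probability space. Derivatives belong to the space $\HH$ of $\sigma(W)$-measurable elements of $L^2$. The principal uses a convex risk measure, that is, a convex, decreasing and cash invariant map $\varrho:L^2\to\re\cup\{\infty\}$, and we assume $\varrho(W)<\infty$. We call her \textsl{linear} if $\varrho=-\E_Q$ for a probability measure $Q$ with density in $L^2$.

The agents' types are distributed according to a probability measure $\mu$ on $\Theta=[a,1]$, where $0<a<1$. An agent of type $\theta$ has the utility
\[
U(\theta,Y)=\frac1\theta\,u(\theta Y).
\]
The \textsl{base utility} $u:L^2\to\re\cup\{-\infty\}$ is concave and upper semicontinuous, with $u(0)=0$ and $u(Y+c)=u(Y)+c$ for $c\in\re$. In particular $U(\theta,Y)$ is non-increasing in $\theta$. The choice $u=\E-\mathrm{Var}$ gives the agents of \cite{HM1}, and $u(Y)=-\log\E[e^{-Y}]$ gives exponential utility. We call $u$ \textsl{regular} if it is also finite, monotone and law invariant. An \textsl{economy} is a tuple $(W,\varrho,u,\mu)$.

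A \textsl{catalogue} consists of claims $X(\theta)\in\HH$ and prices $\pi(\theta)$, with $X\in L^2(\Prob\otimes\mu)$ and $\pi\in L^1(\mu)$. It is \textsl{admissible} if it is incentive compatible and individually rational:
\[
U(\theta,X(\theta))-\pi(\theta)\ \ge\ \max\{0,\ U(\theta,X(\theta'))-\pi(\theta')\}\qquad\text{for all }\theta,\theta'\in\Theta .
\]
Its \textsl{gain} is the risk reduction
\[
\varrho(W)-\varrho\Big(W+\int_\Theta(\pi(\theta)-X(\theta))\,d\mu(\theta)\Big).
\]
For a linear subspace $V\subset\HH$, let $G(V)$ be the supremum of the gain over admissible catalogues whose claims all lie in $V$. We compare
\[
G_m:=\sup_{\dim V\le m}G(V)\qquad\text{and}\qquad G_\infty:=G(\HH).
\]
The $m$ benchmark claims may thus depend on the entire economy. Suprema of $G_\infty/G_m$ are taken over economies with $0<G_m<\infty$.

\begin{rem}
For mean-variance agents $G_1=G_\infty$; this is the separation used in \cite{HM2}. Indeed, we may assume $\E[X(\theta)]=0$, so that $\pi\le0$. Let $Z=\int X\,d\mu\big/\int\|X\|_2\,d\mu$, with $Z=0$ if the denominator vanishes, and let $c=\|Z\|_2\le1$. Offering $\|X(\theta)\|_2Z$ at the price $c^2\pi(\theta)$ multiplies all net utilities by $c^2$. It leaves the aggregate claim unchanged and does not lower any price.
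\end{rem}

Our bounds involve the quantities
\[
L:=\log\frac1a,\qquad R(s):=e^{s}\mu(\theta\le e^{-s}),\qquad R^*:=\max_{0\le s\le L}R(s),\qquad T:=\int_\Theta\frac{d\mu(\theta)}{\theta}.
\]
The maximum exists because $R$ is upper semicontinuous. We have $1=R(0)\le R^*\le T=1+\int_0^LR(s)\,ds$, and hence
\[
1\le\kappa(\mu):=T/R^*\le1+L.
\]
For the uniform distribution $R^*=1$ and $\kappa(\mu)=T=L/(1-a)$. If $\mu$ has density $1$ on $[a',1]$ and spreads the remaining mass $a'$ uniformly over $[a,a']$, then $R^*=1$ and $T\ge1+\log(1/a')$. Letting $a'\downarrow a$, we see that the supremum of $\kappa$ over atomless distributions is $1+L$.

We can now state our results.

\begin{thm}\label{convex}
\begin{enumerate}
\item In every economy $G_\infty\le\kappa(\mu)\,G_1$.
\item Let $\mu$ be atomless, let $n\ge2$ and let $\varrho=\avar_{1/(n+1)}$. There are a regular base utility and an income with $n+1$ values such that, for all $m\ge1$,
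\[
G_\infty\ge T\qquad\text{and}\qquad 0<G_m\le R^*\Big(1+\frac{2L}{n}\Big)+\frac{2(m+1)}{n}\,T.
\]
\end{enumerate}
Consequently, for every $m$, the supremum of $G_\infty/G_m$ equals $\kappa(\mu)$ over the economies with a given atomless $\mu$, and it equals $1+L$ over all economies.
\end{thm}

\begin{thm}\label{linear}
Let $m\ge1$.
\begin{enumerate}
\item In every economy with a linear principal,
\[
G_\infty\le\big(41+18\log_2^+(L/m)\big)\,G_m .
\]
If moreover $\mu$ is uniform, then $G_\infty\le2G_1$.
\item Let $K\ge1$ be an integer with $8^Km\le L$. There is an economy with a linear principal, a regular base utility, a finitely valued income and a finitely supported $\mu$ in which $0<G_m<\infty$ and
\[
G_\infty\ge\frac{K}{144}\,G_m .
\]
\end{enumerate}
Consequently, the supremum of $G_\infty/G_m$ over economies with a linear principal lies between two absolute positive multiples of $1+\log^+(L/m)$.
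\end{thm}

The last assertion of Theorem \ref{convex} follows by letting $n\to\infty$. That of Theorem \ref{linear} follows by taking $K=\lfloor\log_8(L/m)\rfloor$ when $L\ge8m$, and from $G_\infty\ge G_m$ otherwise.

\section{Proof of the Upper Bounds}\label{upper}

\subsection{A single contract}\label{single}

We begin with Theorem \ref{convex}(i). Let $(X,\pi)$ be admissible and put $Z=T^{-1}\int X\,d\mu$. This is the mean of $\theta X(\theta)$ under the probability measure $d\mu/(\theta T)$. Individual rationality says that $\theta\pi(\theta)\le u(\theta X(\theta))$. Since $u$ is the infimum of its continuous affine majorants, it follows that $\int\pi\,d\mu\le Tu(Z)$. Hence $u(Z)$ is finite and the gain is at most $\varphi(T)$, where
\[
\varphi(t):=\varrho(W)-\varrho\big(W+t(u(Z)-Z)\big).
\]
With observable types, $\varphi(T)$ is attained by selling $Z/\theta$ to type $\theta$. This is the proportional rule of \cite{BEK1}.

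Choose $\theta_0$ with $\mu([a,\theta_0])/\theta_0=R^*$. Sell $Z/\theta_0$ at the price $u(Z)/\theta_0$ to all types $\theta\le\theta_0$, and nothing to the others. Type $\theta_0$ is indifferent to this trade and $U$ is non-increasing in $\theta$, so the catalogue is admissible. Its gain is $\varphi(R^*)$. Since $\varphi$ is concave, $\varphi(0)=0$ and $R^*\le T$, we have $\varphi(R^*)\ge(R^*/T)\varphi(T)$. This proves Theorem \ref{convex}(i).

\subsection{Bounding the profit of a linear principal}

For the rest of this section $\varrho=-\E_Q$. We index types by $s=\log(1/\theta)\in[0,L]$, so that higher types are more risk tolerant. Define the \textsl{surplus} of a claim and the \textsl{margin} of a contract by
\[
g(Z):=u(Z)-\E_Q[Z]\qquad\text{and}\qquad p:=\pi-\E_Q[X].
\]
Type $s$ obtains the net utility $e^sg(e^{-s}X)-p$, and the gain of a catalogue is $\int p\,d\mu$.

We call $Z$ \textsl{reduced} if $\lambda\mapsto g(\lambda Z)$ is non-decreasing on $[0,1]$. In that case $\lambda Z$ is reduced for all $\lambda\in[0,1]$, and we denote by $D(Z)\in[0,g(Z)]$ the left derivative of this function at $\lambda=1$.

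Every $Y$ with $g(Y)>0$ has a reduced multiple $Z=\lambda_0Y$, with $0<\lambda_0\le1$, such that
\begin{equation}\label{reduce}
g(Z)=g(Y)\qquad\text{and}\qquad g(tZ)\le g(tY)\quad\text{for }t\in[0,1].
\end{equation}
To see this, note that $\lambda\mapsto g(\lambda Y)$ is concave and continuous on $[0,1]$, and let $\lambda_0$ be the first point where it reaches $g(Y)$. The function is non-decreasing on $[0,\lambda_0]$ and at least $g(Y)$ on $[\lambda_0,1]$, which gives (\ref{reduce}).

For a subspace $V$ and $d\ge0$ we put
\[
\Gamma_V:=\sup g(Z),\qquad\Lambda_V:=\sup D(Z),\qquad\Delta_V(d):=\sup\{g(Z)-g(e^{-d}Z)\},
\]
with all suprema taken over reduced $Z\in V$. Then $\Lambda_V\le\Gamma_V$ and $\Delta_V$ is non-decreasing. Moreover $\Delta_V(d)\le\Lambda_Vd$, because the continuous function $t\mapsto g(e^{-t}Z)$ has right derivative $-D(e^{-t}Z)$.

For a reduced claim $Z$ we have
\begin{equation}\label{simple}
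G(\re Z)\ge R^*g(Z)\qquad\text{and}\qquad G(\re Z)\ge T\,D(Z).
\end{equation}
The first bound comes from the contract of Section \ref{single}. For the second, sell $e^sZ$ to type $s$ at the margin $e^sD(Z)$. This is admissible because $g(\lambda Z)-\lambda D(Z)$ is maximal over $\lambda\ge0$ at $\lambda=1$.

\begin{definition}
A \textsl{schedule} in $V$ is a finite list of types $0\le s_1<\dots<s_r\le L$ and reduced claims $Z_1,\dots,Z_r\in V$. For $s\ge0$ we put
\[
\Phi(s):=\max_{j:\,s_j<s}g(e^{s_j-s}Z_j),\qquad\Phi^+(s):=\max_{j:\,s_j\le s}g(e^{s_j-s}Z_j),
\]
where an empty maximum is $0$. The \textsl{increments} of the schedule are
\[
x_j:=\Phi^+(s_j)-\Phi(s_j)=\big(g(Z_j)-\Phi(s_j)\big)^+ ,
\]
and its \textsl{yield} is $\sum_jR(s_j)x_j$.
\end{definition}

Thus $\Phi(s)$ is the largest surplus, per unit of risk tolerance, that type $s$ can derive from the claims $e^{s_j}Z_j$ of lower types. By the definition of $\Delta_V$,
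\begin{equation}\label{decay}
\Phi(s')\ge\Phi^+(s)-\Delta_V(s'-s)\ge\Phi(s)-\Delta_V(s'-s)\qquad\text{for }s<s'.
\end{equation}
Telescoping and using $\Delta_V(d)\le\Lambda_Vd$, we obtain
\begin{equation}\label{telescope}
\sum_{j:\,s\le s_j<s'}x_j\le\Phi(s')-\Phi(s)+\Lambda_V(s'-s)\qquad\text{and}\qquad\sum_jx_j\le\Gamma_V+L\Lambda_V .
\end{equation}

Our agents need not satisfy a single crossing condition. The next lemma replaces the usual payment formula of \cite{MR}. As in \cite{Yang}, we work with all downward incentive constraints, including the non-local ones.

\begin{lemma}\label{rent}
Suppose that types $s_1<\dots<s_r$ hold claims $X_j$ at margins $p_j$, and that none of them strictly prefers another of these contracts or no trade. Then there is a schedule $(s_j,Z_j)$, with each $Z_j$ a non-negative multiple of $X_j$, such that
\[
p_j\le\sum_{i\le j}e^{s_i}x_i\qquad\text{for all }j.
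\]
\end{lemma}

\begin{proof}
Let $Y_j=e^{-s_j}X_j$. If $g(Y_j)>0$, let $Z_j$ be the multiple of $Y_j$ given by (\ref{reduce}). Otherwise let $Z_j=0$; in this case $p_j\le0$ and there is nothing to prove.

We use induction on $j$ and assume $g(Y_j)>0$. If $\Phi(s_j)=0$, individual rationality gives $p_j\le e^{s_j}g(Y_j)=e^{s_j}x_j$. Otherwise $\Phi(s_j)$ is attained at some $i<j$ with $Z_i\ne0$, and (\ref{reduce}) shows that $g(e^{-s_j}X_i)\ge\Phi(s_j)$. Since type $s_j$ does not prefer contract $i$,
\[
p_j\le p_i+e^{s_j}\big(g(Z_j)-\Phi(s_j)\big)\le p_i+e^{s_j}x_j .
\]
The increments are non-negative, so the induction hypothesis completes the proof.
\end{proof}

\begin{cor}\label{yield}
If $\Gamma_V<\infty$, then $G(V)$ is at most the supremum of the yields of schedules in $V$. In particular,
\[
G(V)\le R^*(\Gamma_V+L\Lambda_V).
\]
\end{cor}

\begin{proof}
Fix an admissible catalogue in $V$. Let $\mu'$ be a finitely supported distribution on $\Theta$, and define $R'$ from $\mu'$ as $R$ is defined from $\mu$. Applying Lemma \ref{rent} to the support of $\mu'$ and using (\ref{telescope}), we find a schedule with
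\[
\int p\,d\mu'\le\sum_jR'(s_j)x_j\le\sum_jR(s_j)x_j+\|R'-R\|_\infty(\Gamma_V+L\Lambda_V).
\]
Now let $\mu'$ run through the empirical distributions of an independent sample from $\mu$. Almost surely $\int p\,d\mu'\to\int p\,d\mu$ by the law of large numbers, and $\|R'-R\|_\infty\to0$ by the Glivenko--Cantelli theorem. This proves the first assertion. The second follows from (\ref{telescope}).
\end{proof}

\subsection{Turning a schedule into a catalogue}

Corollary \ref{yield} has a converse for schedules whose types are well separated.

\begin{lemma}\label{pricing}
If a schedule in $V$ satisfies $s_{j+1}-s_j\ge1$ for all $j$, then its yield is at most $9G(V)$.
\end{lemma}

\begin{proof}
We may assume $G(V)<\infty$. By (\ref{simple}), $T\Lambda_V\le G(V)$. Offer the claims $e^{s_j}Z_j$ at the margins
\[
P_j:=\frac13\sum_{l\le j}e^{s_l}x_l ,
\]
together with the null contract, which has index $0$ and margin $P_0=0$. Give each type his best contract, taking the largest index in case of a tie. This defines an admissible catalogue.

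Fix a type $s$. Let $i$ be his choice and let $j$ be the last index with $s_j\le s$, or $j=0$ if there is none. We claim that
\begin{equation}\label{pays}
P_i\ge P_j-2\Lambda_Ve^s .
\end{equation}
This is clear if $i\ge j$. Otherwise consider $i<l\le j$ and put $t_l=s-s_l$. Before the margin is deducted, contract $l$ is worth at least $e^s(g(Z_l)-\Lambda_Vt_l)$ to type $s$. Contract $i$ is worth at most $e^s\Phi(s_l)$, because it is null or $Z_i$ is reduced. If $x_l>0$, the optimality of $i$ therefore gives
\[
e^s(x_l-\Lambda_Vt_l)\le P_l-P_i\le P_j-P_i ,
\]
and for $x_l=0$ this inequality is trivial. We multiply by $e^{-t_l}$ and sum over $l$. Each interval $[k,k+1)$ contains at most one $t_l$, so $\sum e^{-t_l}\le2$ and $\sum t_le^{-t_l}\le2$. Thus
\[
3(P_j-P_i)\le2(P_j-P_i)+2\Lambda_Ve^s,
\]
which is (\ref{pays}). Integrating (\ref{pays}) with respect to $\mu$ gives
\[
G(V)\ge\frac13\sum_lR(s_l)x_l-2T\Lambda_V\ge\frac13\sum_lR(s_l)x_l-2G(V).\qedhere
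\]
\end{proof}

\subsection{Summing over scales}

We now prove Theorem \ref{linear}(i). We take $V=\HH$ and drop the subscript. We may assume $G_m<\infty$. By (\ref{simple}), $R^*\Gamma\le G_1$ and $T\Lambda\le G_1$. If $\mu$ is uniform, then $R^*=1$ and $L\le T$, so Corollary \ref{yield} already gives $G_\infty\le2G_1$.

For general $\mu$ it suffices to bound the yield of an arbitrary schedule. A \textsl{$d$-block} is an interval $I=[(j-1)d,jd)$ with an integer $j\ge1$. Let $R_I$ be the supremum of $R$ on $I\cap[0,L]$, or $0$ if this set is empty, and put
\[
\Phi(I):=\Phi(jd)-\Phi((j-1)d),\qquad B(d):=\sum_{d\text{-blocks}}R_I,\qquad S_k:=\sum_{2^k\text{-blocks}}R_I\,\Phi(I).
\]

\emph{The finest scale.} For the $j$-th unit block $R_I\le e^j\mu(s\ge j-1)$. Hence $B(1)\le\frac{e^2}{e-1}T\le5T$, and (\ref{telescope}) gives
\begin{equation}\label{fine}
\sum_jR(s_j)x_j\le S_0+\Lambda B(1)\le S_0+5G_1 .
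\end{equation}

\emph{From one scale to the next.} Let $d\ge1$ and let $Z$ be reduced. Choose one type in every second $d$-block that meets $[0,L]$, and assign $Z$ to all of these types. They are more than $d$ apart, so each increment of this schedule is at least $g(Z)-g(e^{-d}Z)$. Applying Lemma \ref{pricing} to the even and to the odd blocks and taking suprema, we get
\[
\Delta(d)B(d)\le18G_1 .
\]
For $k\ge1$, split a $2^k$-block $I$ into its halves $I'$ and $I''$, named so that $R_{I'}=R_I$. By (\ref{decay}), $\Phi(I'')\ge-\Delta(2^k)$. Therefore
\[
R_{I'}\Phi(I')+R_{I''}\Phi(I'')=R_I\Phi(I)-(R_I-R_{I''})\Phi(I'')\le R_I\Phi(I)+R_I\Delta(2^k).
\]
Summing over $I$ yields
\begin{equation}\label{step}
S_{k-1}\le S_k+18G_1 .
\end{equation}

\emph{The coarsest scale.} Let $k^*\ge0$ be the least integer with $d:=2^{k^*}>L/m$. At most $m$ of the $d$-blocks $I_j=[(j-1)d,jd)$ meet $[0,L]$. For each of them let $Y_j$ be the rescaled claim that attains $\Phi(jd)$, or $Y_j=0$ if the maximum is empty. Then $Y_j$ is reduced and
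\[
g(Y_j)=\Phi(jd),\qquad g(e^{-t}Y_j)\le\Phi(jd+t)\quad\text{for }t\ge0 .
\]
Choose $t_j\in I_j\cap[0,L]$ and form a new schedule from the pairs $(t_j,Y_j)$ with $j$ of one parity. For $i\le j-2$ we have $t_j-t_i>(j-1-i)d$, so
\[
g(e^{t_i-t_j}Y_i)\le g(e^{-(j-1-i)d}Y_i)\le\Phi((j-1)d).
\]
The increment of the new schedule at $t_j$ is thus at least $\Phi(I_j)^+$. Its claims span at most $m$ dimensions. Applying Lemma \ref{pricing} to both parities and taking suprema over the $t_j$, we obtain
\begin{equation}\label{coarse}
S_{k^*}\le18G_m .
\end{equation}

By (\ref{fine}), (\ref{step}) and (\ref{coarse}), every yield is at most $(23+18k^*)G_m$. Since $k^*\le1+\log_2^+(L/m)$, Theorem \ref{linear}(i) follows from Corollary \ref{yield}.

\section{Examples}\label{examples}

In both examples $\sigma(W)$ is generated by a partition of $\Omega$ into equally likely events $A_0,\dots,A_n$. For $Y\in L^2$ with quantile function $q_Y$ we write
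\begin{equation}\label{ordered}
y_l:=(n+1)\int_{l/(n+1)}^{(l+1)/(n+1)}q_Y(t)\,dt,\qquad l=0,\dots,n .
\end{equation}
For $Y\in\HH$ these are the values of $Y$ in increasing order. A functional $Y\mapsto\sum_lc_ly_l$ is called \textsl{spectral} if $c_0\ge\dots\ge c_n\ge0$ and $\sum_lc_l=1$. By Lemma \ref{spectral} in the appendix, an infimum of spectral functionals plus non-negative constants is a regular base utility as soon as it vanishes at $0$. All measures $Q$ below have $\sigma(W)$-measurable densities.

\subsection{A principal with Average Value at Risk}

We prove Theorem \ref{convex}(ii). In this example a claim that pays on a single event can be sold without conceding any rent, while diversified claims carry large rents. The principal's income supports only a small supply of each single-event claim, so she needs nearly all of them.

Here $\varrho(Y)=-y_0$. Put
\[
\delta:=\frac1{2(n+1)},\qquad\sigma:=\delta e^{-1/\delta},\qquad w:=\frac{T}{n\sigma}.
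\]
Let $W=0$ on $A_0$ and $W=(1+i/n)w$ on $A_i$ for $i\ge1$, so that $\varrho(W)=0$. With $h(Y):=\sum_{l=1}^{n-1}(y_l-y_0)$, define
\[
u(Y):=y_0+\min\Big\{1,\ \sigma\big(y_n-y_0+h(Y)\big)+\delta\log\big(1+h(Y)\big)\Big\}.
\]
On $[0,\infty)$ the function $\delta\log(1+x)$ is the infimum of its tangents. These have non-negative intercepts and slopes $c\in(0,\delta]$. The weights on $y_0,\dots,y_n$ that correspond to such a tangent are
\[
1-n\sigma-(n-1)c,\quad\sigma+c,\ \dots,\ \sigma+c,\quad\sigma .
\]
They are non-increasing because $(n+1)\sigma+n\delta\le1$. Hence $u$ is regular.

\subsubsection{An unrestricted catalogue}

Since $\mu$ is atomless, we can divide $\Theta$ into intervals $\Theta_1,\dots,\Theta_n$ with $\int_{\Theta_i}d\mu/\theta=T/n$. For $\theta\in\Theta_i$ let
\[
X(\theta)=\frac{\one_{A_i}}{\sigma\theta},\qquad\pi(\theta)=\frac1\theta .
\]
Then $U(\theta',X(\theta))=\min\{1/\theta',1/\theta\}\le\pi(\theta)$, with equality for $\theta'=\theta$. So the catalogue is admissible. The principal collects $T$ and pays $w$ on each of $A_1,\dots,A_n$. Her worst outcome rises from $0$ to $T$, and hence $G_\infty\ge T$. By Theorem \ref{convex}(i) this also gives $G_m>0$.

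\begin{rem}
The example does not depend on how ties are broken. At the prices $(1-\varepsilon)/\theta$, with $0<\varepsilon<1$, every type strictly prefers his own contract, and the gain is $(1-\varepsilon)T$.
\end{rem}

\subsubsection{Catalogues with $m$ benchmark claims}

Let $\dim V\le m$. We say that $Y\in\HH$ is \textsl{concentrated at $i$} if the value of $Y-y_0$ on $A_i$ exceeds the sum of its other $n$ values. Let $\II$ be the set of indices at which some element of $V$ is concentrated, and choose one such element for each $i\in\II$. The corresponding claims $Y-y_0$ lie in $V+\re\one$. Their values on the events $A_i$, $i\in\II$, form a strictly diagonally dominant matrix. Hence $|\II|\le m+1$.

Let $Q$ give mass $\sigma$ to each $A_i$ with $i\in\II\setminus\{0\}$, and all remaining mass to $A_0$. Then $Q(A_i)\ge\sigma$ for every $i\in\II$. Since $\varrho\ge-\E_Q$ on $\HH$, the gain of a catalogue is at most
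\begin{equation}\label{linearize}
\E_Q[W]+\int(\pi-\E_Q[X])\,d\mu\ \le\ \frac{2(m+1)T}{n}+\int p\,d\mu .
\end{equation}
We estimate the last integral by applying Corollary \ref{yield} to the linear principal $-\E_Q$. For $Y\in V$, $h=h(Y)$ and $\lambda\ge0$,
\[
g(\lambda Y)=\min\big\{1,\ \lambda\sigma(y_n-y_0+h)+\delta\log(1+\lambda h)\big\}-\lambda\E_Q[Y-y_0].
\]
In particular $\Gamma_V\le1$.

Now let $Y$ be reduced. If the second term of the minimum exceeds $1$ at $\lambda=1$, then $D(Y)\le0$. Otherwise $h\le e^{1/\delta}$, so $\sigma h\le\delta$ and
\[
D(Y)\le\sigma(y_n-y_0)+2\delta-\E_Q[Y-y_0].
\]
If $y_n-y_0>h$, then $Y$ is concentrated at some $i\in\II$, and so $\E_Q[Y-y_0]\ge\sigma(y_n-y_0)$. If $y_n-y_0\le h$, then $\sigma(y_n-y_0)\le\delta$. In all cases $D(Y)\le3\delta\le2/n$.

Corollary \ref{yield} now gives $\int p\,d\mu\le R^*(1+2L/n)$. Together with (\ref{linearize}) this proves Theorem \ref{convex}(ii).

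\subsection{A linear principal}

We prove Theorem \ref{linear}(ii). The types come in groups whose spacing runs cyclically through $K$ scales. For each group there is a claim whose surplus decays at the speed that suits its spacing. These claims have increasing surplus, and once one of them is on sale, the earlier ones are useless for all higher types. A principal with $m$ benchmarks can therefore switch claims only $m-1$ times, and in most cycles she serves just one scale well.

\subsubsection{The economy}

Let $J=mK$ and $n=JK$. Let $v_1,\dots,v_n$ be the sequence $2,4,\dots,2^K$ repeated $J$ times, and put
\[
b_0=0,\qquad b_i=v_1+\dots+v_i,\qquad M=b_n<2\cdot2^KJ.
\]
The \textsl{$i$-th band} is the set of integers $b$ with $b_{i-1}\le b<b_i$.

The types $0=s_1<\dots<s_r$ form $n$ consecutive \textsl{groups}. Group $i$ has $2^K/v_i$ members, and the gap $s_{j+1}-s_j$ after a member of group $i$ is $v_i^2$. Thus
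\[
s_r\le2^KM\le2K4^Km\le8^Km\le L .
\]
The groups in turn form $J$ consecutive \textsl{cycles} of $K$ groups each. We let $\mu$ be the equal revenue distribution on these types, defined by $\mu(s\ge s_j)=e^{-s_j}$. Then $R(s_j)=1$ for all $j$.

Let $W=l$ on $A_l$ and $Q(A_l)=\gamma(n+1-l)$, where $\gamma=2/((n+1)(n+2))$. The functional $u_0(Y):=\sum_lQ(A_l)y_l$ is spectral. By the rearrangement inequality $u_0\le\E_Q$ on $\HH$, with equality for claims that are non-decreasing in $W$.

Put $\eta=\gamma e^{-L}/4$ and $z_i=y_i-y_{i-1}\ge0$ for $i=1,\dots,n$. For $b$ in the $i$-th band define
\[
\ell_b(Y):=\alpha_bz_i+\beta_b\sum_{l\ne i}z_l,\qquad\alpha_b:=\eta^{\,b_i+2i}e^{-(b-b_{i-1})v_i},\qquad\beta_b:=\eta^{\,b+2i},
\]
and let $\ell_M=0$. The base utility is
\[
u:=u_0+f,\qquad f(Y):=\min_{0\le b\le M}\{b+\ell_b(Y)\}.
\]
All $\alpha_b$ and $\beta_b$ are at most $\eta^2$. Written in terms of $y_0,\dots,y_n$, the coefficients of $\ell_b$ therefore sum to zero and have absolute value at most $\gamma/2$. So every $u_0+\ell_b$ is spectral, and $u$ is regular. A claim in $\HH$ that is non-decreasing in $W$ satisfies $g=f$ and is reduced.

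We call $Y$ \textsl{$i$-dominant} if $\sum_{l\ne i}z_l<\eta z_i$. Only dominant claims lose value quickly when they are scaled down.

\begin{lemma}\label{bands}
Let $N(Y)$ be the least $b$ with $\ell_b(Y)\le1$.
\begin{enumerate}
\item We have $N(Y)\le f(Y)\le N(Y)+1$.
\item Suppose that $0\le d\le L$ and $f(Y)-f(e^{-d}Y)>2$. Then there is an index $i$ such that $Y$ is $i$-dominant,
\begin{equation}\label{drop}
f(Y)-f(e^{-d}Y)\le2+\min\{v_i,\ d/v_i\},
\end{equation}
and
\begin{equation}\label{stay}
b_{i-1}\le f(e^{-t}Y)\le b_i+1\qquad\text{for all }t\in[0,L].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $v_i^2\le L$, we have $2\eta<e^{-L}\le e^{-v_i^2}$. We use three inequalities.
\begin{enumerate}
\item[(a)] If $b$ and $b+1$ lie in band $i$, then $\ell_{b+1}\le e^{-v_i}\ell_b$. This holds coefficient by coefficient.
\item[(b)] If $b=b_i-1$, then $\ell_{b+1}\le\eta\ell_b$. Indeed, the coefficients of the $z_l$ are at least $\eta^{b_i+2i+1}$ in $\ell_b$ and at most $\eta^{b_i+2i+2}$ in $\ell_{b+1}$.
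\item[(c)] If $b$ and $b+1$ lie in band $i$ and $Y$ is not $i$-dominant, then $\ell_{b+1}(Y)\le2\eta\ell_b(Y)$. Indeed, $\alpha_{b+1}\le\eta\beta_{b+1}$, so $\ell_{b+1}(Y)\le2\beta_{b+1}\sum_{l\ne i}z_l$.
\end{enumerate}
Write $N=N(Y)$. Clearly $f(Y)\le N+1$. By (a) and (b) we always have $\ell_{b+1}\le\ell_b/2$. For $b<N$ this gives $\ell_b(Y)>2^{N-1-b}\ge N-b$, which proves (i).

For (ii) let $N'=N(e^{-d}Y)$. By (i), $N-N'\ge2$. Every $b$ with $N'\le b<N$ satisfies $1<\ell_b(Y)\le e^d$, so $\ell_{b+1}(Y)>2\eta\ell_b(Y)$ for any two consecutive such indices. By (b) these indices all lie in one band $i$, and by (c) the claim $Y$ is $i$-dominant. In particular $N-N'\le v_i$, and (a) gives $(N-N'-1)v_i\le d$. Since $f(Y)-f(e^{-d}Y)\le N-N'+1$, we obtain (\ref{drop}).

The upper bound in (\ref{stay}) follows from $N\le b_i$. The lower bound is trivial for $i=1$. For $i\ge2$ we have $\ell_{b_{i-1}}(Y)>1$, so $\ell_{b_{i-1}-1}(Y)>1/\eta>e^L$ by (b). Hence $N(e^{-t}Y)\ge b_{i-1}$ for $t\le L$.
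\end{proof}

\subsubsection{An unrestricted catalogue}

Let $E_i$ be the indicator of $A_i\cup\dots\cup A_n$, and let $F_i=2E_i/\alpha_{b_i-1}$. Then
\[
\ell_{b_i-1}(F_i)=2\qquad\text{and}\qquad\ell_{b_{i-1}}(e^{-v_i^2}F_i)=2e^{-v_i}\le1 .
\]
By Lemma \ref{bands}(i), $g(F_i)\ge b_i$ and $g(e^{-t}F_i)\le b_{i-1}+1$ for $t\ge v_i^2$. In particular $G_m>0$, by (\ref{simple}).

Consider the schedule that assigns $F_i$ to each member of group $i$. If $s_j$ belongs to group $i$, then every lower type belongs to some group $i'\le i$ and lies at distance at least $v_{i'}^2$ from $s_j$. Thus $\Phi(s_j)\le b_{i-1}+1$ and $x_j\ge v_i-1\ge v_i/2$. Each of the $JK$ groups contributes at least $2^K/2$ to the yield, and Lemma \ref{pricing} gives
\begin{equation}\label{full}
G_\infty\ge\frac{K\,2^KJ}{18}.
\end{equation}

\subsubsection{Catalogues with $m$ benchmark claims}

Let $\dim V\le m$, and let $\II$ be the set of those $i$ for which $V$ contains an $i$-dominant claim with positive surplus.

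\begin{lemma}\label{rank}
The set $\II$ has at most $m$ elements.
\end{lemma}

\begin{proof}
Let $Y\in V$ be $i$-dominant with $g(Y)>0$, and put $Y'=(Y-y_0)/z_i$. Then $0\le Y'-\one_C<\eta$ for a union $C$ of $n+1-i$ of the events $A_l$. From $g(Y)>0$ and $f\le\ell_0$ we get $\E_Q[Y']<u_0(Y')+\ell_0(Y')$. Since $\ell_0(Y')\le\eta^2(1+\eta)\le\eta$, it follows that
\[
Q(C)\le\E_Q[Y']<u_0(\one_C)+2\eta=\E_Q[E_i]+2\eta .
\]
Any union of $n+1-i$ events other than $A_i\cup\dots\cup A_n$ has $Q$-mass at least $\E_Q[E_i]+\gamma$. Therefore $\one_C=E_i$.

The linear map $Y\mapsto(Y|_{A_l}-Y|_{A_{l-1}})_{l=1}^n$ thus sends $Y/z_i$ to a vector that differs from the $i$-th unit vector by less than $\eta$ in each coordinate. Since $n\eta<1$, the vectors obtained for different $i\in\II$ are linearly independent, by diagonal dominance.
\end{proof}

Fix an admissible catalogue in $V$ and consider the types $s_j$ with a positive margin. By individual rationality they satisfy $g(e^{-s_j}X_j)>0$. Replace each of their claims by its rearrangement that is non-decreasing in $W$, and keep the price. The margins do not decrease, and by law invariance no utility changes. We apply Lemma \ref{rent} to these contracts and assign the claim $0$ to the remaining types. Since $R(s_j)=1$, we obtain a schedule $(s_j,Z_j)_{j\le r}$ such that the gain of the catalogue is at most
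\begin{equation}\label{total}
\sum_jx_j=\Phi^+(s_r)+\sum_{j<r}\delta_j,\qquad\text{where }\delta_j:=\Phi^+(s_j)-\Phi(s_{j+1}).
\end{equation}
Positive multiples of the $Z_j$ satisfy $g=f\le M$, and they can be $i$-dominant only for $i\in\II$.

Let $Y_j$ be the rescaled claim that attains $\Phi^+(s_j)$. Then
\begin{equation}\label{persist}
\Phi^+(s_j)=f(Y_j)\qquad\text{and}\qquad\Phi(s)\ge f(e^{s_j-s}Y_j)\quad\text{for }s>s_j .
\end{equation}
Call $j<r$ \textsl{active} if $\delta_j>2$. For an active $j$, Lemma \ref{bands}(ii) applies to $Y_j$ and $d=s_{j+1}-s_j$. It provides a \textsl{label} $i(j)\in\II$, and $\delta_j$ is at most the right side of (\ref{drop}) for this label.

The labels are non-decreasing. Indeed, if $j<j'$ are active, then (\ref{stay}) and (\ref{persist}) give
\[
2<\Phi^+(s_{j'})-\Phi(s_{j'+1})\le b_{i(j')}+1-b_{i(j)-1},
\]
which forces $i(j')\ge i(j)$. By Lemma \ref{rank} the label therefore changes at most $m-1$ times. So at most $m-1$ cycles contain active types with different labels.

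For each $l=1,\dots,K$, a cycle contains at most $2^{K-l}$ types that are followed by a gap of length $4^l$. Suppose that all its active types have the same label $i$, and let $v_i=2^k$. Then the cycle contributes to $\sum\delta_j$ at most
\[
\sum_{l=1}^K2^{K-l}\big(2+\min\{2^k,\,4^l/2^k\}\big)\le2^K\Big(2+\sum_{l=1}^K2^{-|k-l|}\Big)\le5\cdot2^K .
\]
The same bound holds for a cycle without active types. Any other cycle contributes at most $(2+K)2^K$, because $\min\{v,4^l/v\}\le2^l$ for all $v>0$. Recalling that $J=mK$, we conclude from (\ref{total}) that
\[
G_m\le M+5\cdot2^KJ+(m-1)K2^K\le8\cdot2^KJ .
\]
Comparison with (\ref{full}) proves Theorem \ref{linear}(ii).

\section{Conclusions}

The optimality of a single benchmark claim for mean-variance agents with hidden risk aversion does not extend to general dilated utilities. It fails even up to a factor independent of $a$, and even if any fixed number of benchmarks is allowed. For a fixed number of benchmarks, the worst-case loss is logarithmic in $1/a$ for a risk minimizing principal and doubly logarithmic for a linear one. The difference arises because a risk minimizing principal can supply each claim only in limited amounts.

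Our lower bounds are worst-case statements. The utilities are monotone and law invariant, but they are built for the purpose, and the number of states grows with $m$. We make no such claim for exponential utility. The constants in Theorem \ref{linear} have not been optimized, and the leading constant in front of $\log\log(1/a)$ remains open.

\appendix

\section{Mixtures of Average Value at Risk}

For $\lambda\in(0,1]$ let $\avar_\lambda(Y)=-\lambda^{-1}\int_0^\lambda q_Y(t)\,dt$. This is a coherent, law invariant risk measure which is continuous on $L^2$; see F\"ollmer and Schied \cite{FS}.

\begin{lemma}\label{spectral}
Let $(u_k)$ be a family of spectral functionals and let $(t_k)$ be non-negative numbers with infimum $0$. Then $u=\inf_k(t_k+u_k)$ is a regular base utility.
\end{lemma}

\begin{proof}
With $c_{n+1}=0$ and $y_l$ as in (\ref{ordered}), summation by parts gives
\[
\sum_{l=0}^nc_ly_l=-\sum_{l=0}^n(l+1)(c_l-c_{l+1})\,\avar_{(l+1)/(n+1)}(Y).
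\]
For a spectral functional the weights $(l+1)(c_l-c_{l+1})$ are non-negative and sum to one. Each $u_k$ is therefore concave, continuous, monotone, cash invariant and law invariant. The infimum inherits these properties, with upper semicontinuity in place of continuity. It is finite because $u(Y)\ge y_0$, and $u(0)=\inf_kt_k=0$.
\end{proof}

\end{document}
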